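\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Capacity Bounds for the Poisson-Repeat Channel Without the Blahut--Arimoto Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kazemi and Duman bounded the capacity of the Poisson-repeat channel in terms of the capacities of truncated block channels. By computing the latter with the Blahut--Arimoto algorithm, they improved Cheraghchi's upper bound by up to 15\% for repetition means $\lambda\ge0.35$. We give a proof that needs no such computation and yields an improvement of at least 15\% for every $\lambda\ge0.35$. It consists of an entropy estimate for the output runs and four explicit choices of weights, which can be checked with a calculator. We also derive the block bounds, for all block lengths and truncations, in one paragraph.
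\end{abstract}

\section{Introduction}
The Poisson-repeat channel (PRC) replaces every input bit by an independent Poisson number of copies, possibly none. Mitzenmacher and Drinea \cite{MD} defined it as a tool for studying the deletion channel, and it has become a standard example of a channel that both deletes and repeats. Efficient codes are available \cite{CS,PLW}, but the capacity $C_\lambda$, where $\lambda$ is the mean number of copies, is unknown.

The first upper bounds on $C_\lambda$ are due to Cheraghchi \cite{Ch}. We write $U(\lambda)$ for the best of them, which uses his digamma distribution. Kazemi and Duman \cite{KD} improved on it in two steps. Following \cite{FD}, they disclose block boundaries to the receiver, and so bound $C_\lambda$ in terms of the capacity of a finite channel. They then evaluate such capacities by the Blahut--Arimoto algorithm (BAA), and report a gain of up to 15\% over $U(\lambda)$ for $\lambda\ge0.35$. Most of the work lies in the second step: each $\lambda$ needs its own optimization, and the channels can have more than a million outputs. More recently, Aghajan and Duman \cite{AD} transferred the deletion-channel bound of \cite{So} to the PRC. The result is tighter than ours for small $\lambda$, but it rests on a machine-verified certificate and exceeds one bit for large $\lambda$.

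In this paper, we prove the improvement directly, in the stronger form $C_\lambda\le0.85\,U(\lambda)$ for all $\lambda\ge0.35$. No block channel, truncation or iteration is involved. Cheraghchi's weights are designed to work for Poisson laws of every mean. We observe that, for $\lambda\ge a$, they need only work for means at least $a$ and for one zero-truncated Poisson law. This leaves the first few weights free to be adjusted, and four values of $a$ cover the whole range. For completeness we also prove the block bounds of \cite{KD}. That proof only condenses the arguments of \cite{FD} and \cite[Secs.~IV--V]{KD}, and the improvement does not depend on it.

Several of our ingredients are known, and we prove them in the form we need. The reduction to output runs with a zero-truncated first count is Cheraghchi's \cite{Ch}; see also \cite[Thm.~2]{CRs}. So are the identity \eqref{digamma} and the comparison of his weights with a negative binomial law; see also \cite{CRp}. Dual bounds per unit cost go back to \cite{AG}. Joining a numerically chosen head to an explicit tail appears in \cite{DMP}, and Cheraghchi and Ribeiro \cite{CRs,CRd} sharpened dual bounds by altering the mass at zero. Our contribution is the criterion in Lemma~\ref{runs} and the weights that satisfy it.

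Section II describes the channel and states the results. Section III treats the block bounds. Section IV develops the bound based on output runs, Section V evaluates it, and Section VI concludes.

\section{Poisson-Repeat Channel}
Information is measured in nats, and $\pi_\mu(k)=e^{-\mu}\mu^k/k!$ is the Poisson law. On input $X\in\{0,1\}^n$, the PRC draws $N_1,\dots,N_n$ from $\pi_\lambda$, independently of each other and of $X$. Its output $Y$ consists of $N_1$ copies of $X_1$, then $N_2$ copies of $X_2$, and so on. Dobrushin's coding theorem \cite{Do}, \cite[Thm.~3]{CRo} gives
\[
C_\lambda=\lim_{n\to\infty}\frac1n\max_{P_X}I(X;Y).
\]

Fix a block length $L$ and a nonempty set $\mathcal A$ of repetition patterns $(N_1,\dots,N_L)$. Let $S$ be the indicator that the pattern lies in $\mathcal A$, and put $P_s=P(S=1)$ and $V=N_1+\dots+N_L$. Let $f$ be the capacity of the $L$-bit block channel conditioned on $S=1$. The block bounds of \cite{KD} take the following form.

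\begin{theorem}\label{block}
For all $\lambda>0$, $L\ge1$ and $\mathcal A$ as above,
\[
-\frac{H(V,S)}{L}\le C_\lambda-\frac{P_sf}{L}\le(1-P_s)\ln2 .
\]
\end{theorem}

Next, with $\psi=\Gamma'/\Gamma$ the digamma function, put $w_0=1$ and
\[
w_k=\frac{e^{k\psi(k)-k}}{k!}\quad(k\ge1),\qquad Z(t)=\sum_{k\ge0}w_ke^{-tk}.
\]
If $\mu_t$ is the mean of the law $w_ke^{-tk}/Z(t)$, Cheraghchi's bound \cite[Sec.~5]{Ch} is
\begin{equation}\label{U}
U(\lambda)=\sup_{t>0}\frac{t\mu_t+\ln Z(t)}{\mu_t/\lambda+1/(1-e^{-\lambda})}.
\end{equation}
We use only this formula, and not the fact that it bounds $C_\lambda$.

\begin{theorem}\label{main}
For every $\lambda\ge0.35$, we have $C_\lambda\le0.85\,U(\lambda)$.
\end{theorem}

Thus the largest gain reported in \cite{KD} holds throughout the range considered there.

\section{Genie-Aided Bounds from Input Blocks}
\begin{IEEEproof}[Proof of Theorem~\ref{block}]
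Let $n=QL$, and let $G$ list the values of $(V,S)$ in the $Q$ blocks. Then
\[
0\le I(X;Y,G)-I(X;Y)\le H(G)=QH(V,S).
\]
Since $G$ tells the receiver where to cut $Y$, the channel $X\to(Y,G)$ amounts to $Q$ uses of the memoryless block channel $X'\to(Y',S)$. As $S$ is independent of $X'$, that channel has capacity
\[
\max_{P_{X'}}\big[P_sI(X';Y'|S=1)+(1-P_s)I(X';Y'|S=0)\big],
\]
which lies between $P_sf$ and $P_sf+(1-P_s)L\ln2$. Maximize over $P_X$, divide by $n$, and let $Q\to\infty$.
\end{IEEEproof}

Taking $\mathcal A$ to limit the total length gives \cite[(10)]{KD}. Limiting each $N_j$ as well gives \cite[(16), (23)]{KD}, normalized per input bit, and imposing no limit gives \cite[(22)]{KD}. The same proof applies to the auxiliary channel of \cite{KD}, whose receiver already knows the block lengths, with $H(S|V)$ in place of $H(V,S)$.

\section{Genie-Aided Upper Bounds from Output Runs}
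For a law $P$ on $\{0,1,\dots\}$ and positive weights $m=(m_k)$, write $D(P\|m)=\sum_kP(k)\ln(P(k)/m_k)$. This is convex in $P$, and it can be negative because $m$ is not normalized. A bit that is not deleted has $k$ additional copies with probability
\begin{equation}\label{mix}
T_\lambda(k)=\frac{\lambda^{k+1}}{(k+1)!\,(e^\lambda-1)}
=\int_0^\lambda\frac{e^\mu\,\pi_\mu(k)}{e^\lambda-1}\,d\mu .
\end{equation}

\subsection{Upper Bound on the Capacity}
\begin{lemma}\label{runs}
Let $a,s>0$, and suppose that positive weights $m$ satisfy
\begin{align}
\textstyle\sum_{k\ge0}m_ke^{-s(k+1)}&\le1,\label{A}\\
D(T_a\|m)&\le0,\label{B}\\
D(\pi_\mu\|m)&\le0\quad\text{for all }\mu\ge a.\label{C}
\end{align}
Then $C_\lambda\le s\max\{\lambda,a\}$ for every $\lambda>0$.
\end{lemma}
\begin{IEEEproof}
If $\lambda<a$, keeping each output symbol independently with probability $\lambda/a$ turns the PRC with mean $a$ into the PRC with mean $\lambda$, so $C_\lambda\le C_a$. We may therefore assume $\lambda\ge a$.

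Let the runs of $Y$ have lengths $1+K_1,\dots,1+K_M$, and put $\Phi(Y)=-\sum_{i=1}^M\ln m_{K_i}$. A nonempty output is determined by its first bit, its number $M\le n$ of runs, and their lengths. Hence \eqref{A} gives $\sum_ye^{-\Phi(y)-s|y|}\le2n+1$, where $y$ ranges over the possible outputs. Since $\E|Y|=\lambda n$, Gibbs' inequality yields
\begin{equation}\label{HY}
H(Y)\le\E\Phi(Y)+s\lambda n+\ln(2n+1).
\end{equation}

To bound $H(Y|X)$, let $J$ be the set of input positions that supply the first symbol of an output run. Condition on $X=x$ and on a possible value $J=\{j_1<\dots<j_M\}$, and set $j_{M+1}=n+1$. This says exactly that
\begin{itemize}
\item $N_j=0$ for $j<j_1$;
\item $N_{j_i}\ge1$ for $1\le i\le M$;
\item $N_j=0$ whenever $j_i<j<j_{i+1}$ and $x_j\ne x_{j_i}$.
\end{itemize}
Each constraint concerns a single count, so the counts remain independent. The $K_i$ are therefore conditionally independent, and $K_i$ has law $T_\lambda*\pi_{z\lambda}$, where $z$ is the number of $j$ with $j_i<j<j_{i+1}$ and $x_j=x_{j_i}$.

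If $z\ge1$, then by \eqref{mix} this law is a mixture of Poisson laws with means at least $\lambda\ge a$. If $z=0$, splitting the integral in \eqref{mix} at $a$ shows that it is a mixture of $T_a$ and Poisson laws with means at least $a$. In both cases \eqref{B}, \eqref{C} and convexity give $D(T_\lambda*\pi_{z\lambda}\|m)\le0$. In other words, the conditional entropy of $K_i$ is at least the conditional mean of $-\ln m_{K_i}$. Summing over $i$ and averaging, we get
\[
H(Y|X)\ge H(Y|X,J)\ge\E\Phi(Y).
\]
Subtracting this from \eqref{HY} gives $I(X;Y)\le s\lambda n+\ln(2n+1)$ for every input law.
\end{IEEEproof}

\subsection{Choice of the Weights}
We change only finitely many of the $w_k$. Condition \eqref{C} then follows from an inequality for a polynomial.

\begin{lemma}\label{poly}
Let $a\ge0.38$, and let $m$ be positive weights with $m_k=w_k$ for all but finitely many $k$. Then \eqref{C} holds if
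\[
p(\mu):=\sum_k\frac{\mu^k}{k!}\ln\frac{w_k}{m_k}\le0.4\quad\text{for all }\mu\ge a.
\]
\end{lemma}
\begin{IEEEproof}
Let $K$ have law $\pi_\mu$, and let $E_1(\mu)=\int_\mu^\infty e^{-u}\,du/u$. The functions $\E\psi(K+1)$ and $\ln\mu+E_1(\mu)$ coincide: both tend to $\psi(1)$ as $\mu\to0$, and both have derivative $\E[1/(K+1)]=(1-e^{-\mu})/\mu$. Using $k\pi_\mu(k)=\mu\pi_\mu(k-1)$, we obtain
\begin{equation}\label{digamma}
D(\pi_\mu\|w)=\mu\ln\mu-\mu\,\E\psi(K+1)=-\mu E_1(\mu).
\end{equation}
Hence $e^\mu D(\pi_\mu\|m)=p(\mu)-g(\mu)$, where
\[
g(\mu)=\mu e^\mu E_1(\mu)=\int_0^\infty\frac{\mu}{\mu+u}\,e^{-u}\,du.
\]
The function $g$ is increasing, and $E_1(0.38)=0.737\ldots$ gives $g(0.38)>0.4$.
\end{IEEEproof}

\section{Numerical Results}
\begin{table*}[t]
\centering
\caption{Four choices of weights. Unlisted weights equal $w_k$. The last four columns are upper bounds.}
\label{T1}
\begin{tabular}{ccclcccc}
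\toprule
$j$&$a_j$&$s_j$&$m_0,m_1,\dots$&Sum in \eqref{A}&$D(T_{a_j}\|m)$&$p(a_j)$&$s_ja_j$\\
\midrule
1&0.38&0.225&0.735&0.9999&$-0.0017$&0.308&0.0855\\
2&0.87&0.183&0.53, 0.28&0.9999&$-0.0046$&0.371&0.1593\\
3&2.4&0.118&0.18, 0.25, 0.22, 0.15&0.9995&$-0.0025$&0.006&0.2832\\
4&8.4&0.055&0.002, 0.006, 0.02, 0.04, 0.06, 0.09, 0.12, 0.12, 0.12, 0.12&0.9945&$-0.022$&$-300$&0.4620\\
\bottomrule
\end{tabular}
\end{table*}

\begin{table}[t]
\centering
\caption{Values used to bound $U$ from below.}
\label{T2}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{ccccccc}
\toprule
$j$&$\ell_j$&$t_j$&$\ln\tilde Z(t_j)$&$\frac{t_j\ell_j}{1-e^{-\ell_j}}$&$0.85\,t_j$&$0.85\,t_j\ell_j$\\
\midrule
0&0.35&0.29&$>0.3475$&$<0.3438$&--&$>0.0862$\\
1&0.71&0.265&$>0.3710$&$<0.3702$&0.22525&$>0.1599$\\
2&1.55&0.216&$>0.4268$&$<0.4251$&0.18360&$>0.2845$\\
3&3.92&0.139&$>0.5583$&$<0.5560$&0.11815&$>0.4631$\\
4&12.55&0.065&$>0.8170$&$<0.8158$&0.05525&$>0.6933$\\
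\bottomrule
\end{tabular}
\end{table}

\subsection{Evaluating $Z$}
We need nine values of $Z$. They can be found by summing the series, but a closed form is quicker. With $r=\sqrt{1-e^{-t}}$, put
\[
\tilde Z(t)=1+\frac1{\sqrt{2e}}\left(\frac1r-1-\frac1{12}\ln\frac2{1+r}\right).
\]
Then
\begin{equation}\label{Z}
\tilde Z(t)\le Z(t)\le\tilde Z(t)+0.002\qquad(0<t\le1).
\end{equation}
To see this, let $v_k=\binom{2k}{k}4^{-k}/\sqrt{2e}$. By the binomial series, the coefficient of $e^{-tk}$ in $\tilde Z(t)$ is $v_k(1-\frac1{24k})$ for $k\ge1$. For positive arguments, the remainders of the Stirling series for $\ln\Gamma$ and $\psi$ lie between zero and the first omitted term \cite[\S5.11(ii)]{DLMF}. This gives
\[
\ln\frac{w_k}{v_k}=-\frac1{24k}+\frac{\theta_k}{k^3},\qquad-\frac1{360}<\theta_k<\frac1{115}.
\]
For $k\ge2$, it follows that $w_k/v_k-1+\frac1{24k}$ lies between $-1/(720k^2)$ and $1/(180k^2)$. As $v_k\le v_2$, these terms together contribute between $-0.0002$ and $0.0006$ to $Z-\tilde Z$. The term $k=1$ contributes $(0.00104\ldots)e^{-t}$, and \eqref{Z} follows.

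\subsection{Comparison with Cheraghchi's Bound}
Table~\ref{T1} lists our weights. They were chosen roughly proportional to $T_a(k)e^{sk}$, although the proof does not use this. For reference, $w_1,\dots,w_9$ are, to five places, 0.20655, 0.15762, 0.13220, 0.11607, 0.10467, 0.09608, 0.08931, 0.08379 and 0.07918.

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
We first check that each row of Table~\ref{T1} satisfies Lemma~\ref{runs}. By \eqref{Z}, the sum in \eqref{A} is at most
\[
e^{-s}\Big(\tilde Z(s)+0.002+\sum_k(m_k-w_k)e^{-sk}\Big),
\]
which gives the tabulated bound. For \eqref{B}, the table uses the terms with $k\le20$. All later terms are negative, because $T_a(20)<0.001$ and $T_a$ is more than halved at each further step, while $w_k>1/(5\sqrt k)$.

For \eqref{C} we apply Lemma~\ref{poly}. In every row $p(a)<0.4$. In rows 1--3, $m_k\ge w_k$ for $k\ge1$, so $p$ is nonincreasing. In row 4, the coefficients of $p(\mu)-0.4$ are positive up to degree 5 and negative in degrees 6--9, so $\mu^{-5}(p(\mu)-0.4)$ is decreasing. Thus $p<0.4$ on $[a,\infty)$ in all cases, and
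\begin{equation}\label{upper}
C_\lambda\le s_j\max\{\lambda,a_j\},\qquad j=1,\dots,4.
\end{equation}

Each pair $(\ell,t)$ in Table~\ref{T2} satisfies $\ln Z(t)\ge t\ell/(1-e^{-\ell})$. Since $1-e^{-\lambda}$ and $\lambda/(1-e^{-\lambda})$ both increase with $\lambda$,
\[
t\mu_t+\ln Z(t)\ge t\min\{\lambda,\ell\}\left(\frac{\mu_t}\lambda+\frac1{1-e^{-\lambda}}\right).
\]
By \eqref{U}, therefore,
\begin{equation}\label{lower}
U(\lambda)\ge t_j\min\{\lambda,\ell_j\},\qquad j=0,\dots,4.
\end{equation}

The tables show that $s_j\le0.85\,t_j$ and $s_ja_j\le0.85\,t_{j-1}\ell_{j-1}$ for $j=1,\dots,4$. For $\ell_{j-1}\le\lambda\le\ell_j$, \eqref{upper} and \eqref{lower} now give
\[
C_\lambda\le0.85\max\{t_j\lambda,\;t_{j-1}\ell_{j-1}\}\le0.85\,U(\lambda).
\]
For $\lambda\ge\ell_4$, we have $C_\lambda\le\ln2<0.85\,t_4\ell_4\le0.85\,U(\lambda)$.
\end{IEEEproof}

The gain can be well above 15\%. For example, \eqref{upper} gives $C_{2.4}<0.41$ bits, whereas $U(2.4)>0.62$ bits.

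\section{Conclusion}
We showed that, for every $\lambda\ge0.35$, the PRC capacity is at least 15\% below Cheraghchi's bound. The proof conditions on where the output runs begin and adjusts at most ten digamma weights at a time. Two small tables thereby replace the BAA computations of \cite{KD}, and they cover every $\lambda$ in the range rather than a grid of values.

\begin{thebibliography}{99}
\bibitem{MD} M. Mitzenmacher and E. Drinea, ``A simple lower bound for the capacity of the deletion channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, pp.~4657--4660, 2006.
\bibitem{CS} R. Con and A. Shpilka, ``Improved constructions of coding schemes for the binary deletion channel and the Poisson repeat channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~5, pp.~2920--2940, 2022.
\bibitem{PLW} F. Pernice, R. Li, and M. Wootters, ``Efficient capacity-achieving codes for general repeat channels,'' in \emph{Proc. IEEE ISIT}, 2022, pp.~3097--3102.
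\bibitem{Ch} M. Cheraghchi, ``Capacity upper bounds for deletion-type channels,'' \emph{J. ACM}, vol.~66, no.~2, 2019, arXiv:1711.01630.
\bibitem{KD} M. Kazemi and T. M. Duman, ``Capacity bounds for the Poisson-repeat channel,'' arXiv:2410.02342, 2024.
\bibitem{FD} D. Fertonani and T. M. Duman, ``Novel bounds on the capacity of the binary deletion channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~6, pp.~2753--2765, 2010.
\bibitem{AD} A. Aghajan and T. M. Duman, ``Lower bounds on deletion channel capacity in the high-deletion regime via channel composition,'' arXiv:2611.36585, 2026.
\bibitem{So} \"O. Soysal, ``A new upper bound on the binary deletion channel capacity,'' arXiv:2609.13351, 2026.
\bibitem{CRs} M. Cheraghchi and J. Ribeiro, ``Sharp analytical capacity upper bounds for sticky and related channels,'' arXiv:1806.06218, 2018.
\bibitem{CRp} M. Cheraghchi and J. Ribeiro, ``Structural results and improved upper bounds on the capacity of the discrete-time Poisson channel,'' arXiv:1801.02745, 2018.
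\bibitem{AG} K. A. S. Abdel-Ghaffar, ``Capacity per unit cost of a discrete memoryless channel,'' \emph{Electron. Lett.}, vol.~29, no.~2, pp.~142--144, 1993.
\bibitem{DMP} S. Diggavi, M. Mitzenmacher, and H. D. Pfister, ``Capacity upper bounds for the deletion channel,'' in \emph{Proc. IEEE ISIT}, 2007.
\bibitem{CRd} M. Cheraghchi and J. Ribeiro, ``Non-asymptotic capacity upper bounds for the discrete-time Poisson channel with positive dark current,'' arXiv:2010.14858, 2020.
\bibitem{Do} R. L. Dobrushin, ``Shannon's theorems for channels with synchronization errors,'' \emph{Probl. Inf. Transm.}, vol.~3, no.~4, pp.~11--26, 1967.
\bibitem{CRo} M. Cheraghchi and J. Ribeiro, ``An overview of capacity results for synchronization channels,'' arXiv:1910.07199, 2019.
\bibitem{DLMF} F. W. J. Olver \emph{et al.}, Eds., \emph{NIST Handbook of Mathematical Functions}. Cambridge Univ. Press, 2010.
\end{thebibliography}

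\end{document}
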